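\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\HH{\mathcal{H}}
\def\NN{\mathcal{N}}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\RSC}{Y_d(n,\mathbf{p})}
\newcommand{\tD}{\widetilde{D}}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Deg}{Deg}

\title[Spectral gap and homology in unbounded dimension]{Spectral gap and homology of multi-parameter random simplicial complexes in unbounded dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
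We study the extreme eigenvalues of the multi-parameter random simplicial complex $\RSC$, allowing both $d$ and $\mathbf p$ to vary with $n$. Let $D$ be $n$ times the probability that a given vertex extends a given $(d-1)$-cell, and let $L$ be the logarithm of the expected number of $(d-1)$-cells. We prove a bound, valid for all $n$, $d$ and $\mathbf p$, on the expected number of small eigenvalues of the Hodge Laplacian. Assuming only $d\ll D\ll n$, we determine the smallest eigenvalue up to $o(D)$, and we show that the complex is Cohen--Macaulay over $\Q$ with high probability once $D\ge(1+\varepsilon)L$. This threshold is sharp for the vanishing of $H_{d-1}(\,\cdot\,;\Q)$ when $d=n^{o(1)}$ and the edge density $r$ of the one-dimensional links stays away from $1$. Kahle's threshold theorem thus extends to unbounded dimension. For example, the first non-zero rational homology group of a random clique complex with fixed edge probability is located to within two consecutive dimensions.

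We also prove eigenvalue confinement for the signed adjacency matrix when $D(1-r)\gg d\log^2n$. Under this condition, the semicircle law of Adhikari, Kumar and Saha has no outliers other than the trivial ones. The proofs do not use Garland's method.
\end{abstract}
\maketitle

\section{Introduction and Background}

An Erd\H{o}s--R\'enyi graph becomes connected when its isolated vertices disappear, and much of stochastic topology has grown from the search for analogues of this fact. Linial and Meshulam \cite{LM} and Meshulam and Wallach \cite{MW} found one for complexes with a complete $(d-1)$-skeleton and independent $d$-cells. Kahle \cite{Kahle14} found one for the clique complex $X(n,p)$ of the random graph $\mathcal G(n,p)$. In both cases, homology in dimension $d-1$ vanishes at the threshold at which every $(d-1)$-cell lies in a $d$-cell.

The multi-parameter model of Costa and Farber \cite{CF} contains both examples. Let $n>d\ge1$ and $\mathbf p=(p_1,\ldots,p_d)\in(0,1]^d$. To each $\rho\subseteq[n]$ with $2\le|\rho|\le d+1$ attach an independent Bernoulli variable $\chi_\rho$ of mean $p_{|\rho|-1}$. A set $\tau$ of at most $d+1$ vertices is a cell of $\RSC$ if $\chi_\rho=1$ for all such $\rho\subseteq\tau$. The vector $(1,\ldots,1,p)$ gives the Linial--Meshulam complex, and $(p,1,\ldots,1)$ gives the $d$-skeleton of $X(n,p)$. Fowler \cite{Fowler} extended Kahle's theorem to this model, and Hino and Kanazawa \cite{HK} bounded its expected Betti numbers.

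Rational homology is the kernel of a Laplacian, so these are statements about random matrices. For the Linial--Meshulam complex, Gundert and Wagner \cite{GW} and Hoffman, Kahle and Paquette \cite{HKP} estimated spectral gaps. Knowles and Rosenthal \cite{KR} proved a semicircle law for its adjacency matrix and confined the non-trivial eigenvalues to the support of that law; see also \cite{LR}. Adhikari, Kumar and Saha \cite{AKS} recently carried the semicircle law over to a range of multi-parameter complexes, where the matrix has random size and dependent entries. A limiting distribution, however, does not control the extreme eigenvalues, and these are the ones that govern homology and expansion.

All of these results keep $d$ fixed, whereas many natural random complexes have unbounded dimension. Examples are the clique complex $X(n,1/2)$ of a uniformly random graph, the independence complex of a sparse random graph, and the complexes of the medial regime \cite{FM,BF}. The restriction comes from the method. The rational vanishing theorems rest on Garland's criterion \cite{Garland}, which asks that the random walk on each one-dimensional link have second eigenvalue below $1/d$. This demand becomes too strong as $d$ grows. Criteria based on common neighbours \cite{Kahle09} work in any dimension, but for $X(n,1/2)$ they stop near dimension $\frac12\log_2n$.

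In this paper we give a different method, whose estimates hold for all $n$, $d$ and $\mathbf p$. We use it to find the spectral gap of the Hodge Laplacian and the vanishing threshold for rational homology in unbounded dimension, under the conditions stated below. The same method gives eigenvalue confinement for the signed adjacency matrix.

\section{Main Results and Proof outlines}

We first fix the matrices. For $\tau=\{x_1<\cdots<x_j\}\subseteq[n]$ put $e_\tau=e_{x_1}\wedge\cdots\wedge e_{x_j}$. These vectors form an orthonormal basis of $\bigwedge\R^n$. Let $\iota_u$ be the adjoint of $e_u\wedge\cdot\,$. Then
\begin{equation}\label{eq:car}
\iota_u\iota_v^*+\iota_v^*\iota_u=\mathbf 1(u=v).
\end{equation}

\begin{definition}
Let $X$ be a simplicial complex on $[n]$, with the empty set as a cell. Let $C_{j-1}(X)$ be the span of the $e_\tau$ with $\tau\in X$ and $|\tau|=j$. The boundary operator $\partial$ is the restriction of $\sum_u\iota_u$ to $\bigoplus_jC_j(X)$, and $\delta$ is its adjoint on that space. The degree $\deg\tau$ of a $(d-1)$-cell is the number of $d$-cells containing it, and $\Deg$ is the diagonal matrix of degrees. The Hodge Laplacian and the signed adjacency matrix are
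\[
\Delta=\partial\delta+\delta\partial,\qquad A^+=\Deg-\partial\delta\qquad\text{on }C_{d-1}(X).
\]
\end{definition}

The diagonal entries of $\Delta$ are $d+\deg\tau$, and $\dim\ker\Delta$ is the reduced Betti number $\beta_{d-1}=\dim\widetilde H_{d-1}(X;\Q)$. A complex of dimension at most $d$ is \emph{Cohen--Macaulay of dimension $d$ over $\Q$} if $\widetilde H_i(\lk\rho;\Q)=0$ for every cell $\rho$ and all $-1\le i<d-|\rho|$. Taking $\rho=\emptyset$ shows that such a complex has no reduced rational homology below dimension $d$.

For $Y=\RSC$ and $0\le j\le d$, set
\[
q_j=\prod_{i=1}^jp_i^{\binom ji},\qquad F_j=\binom nj\prod_{i=0}^{j-1}q_i,\qquad r_j=\frac{q_j}{q_{j-1}}=\prod_{i=1}^jp_i^{\binom{j-1}{i-1}}\quad(j\ge1).
\]
Thus $q_j$ is the probability that a given vertex extends a given cell with $j$ vertices, and $F_j$ is the expected number of such cells. We abbreviate
\[
q=q_d,\qquad r=r_d,\qquad D=nq,\qquad F=F_d,\qquad L=\log F .
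\]
The number $r$ is the edge probability in the link of a $(d-2)$-cell.

\subsection{Main Theorems}

The benchmark in fixed dimension is the following. At its threshold, $L\sim\frac{d+1}2\log n$.

\begin{result}[\cite{Kahle14}]\label{res:kahle}
Fix $d\ge2$ and $\varepsilon>0$. If $np^d\ge(\frac{d+1}2+\varepsilon)\log n$, then w.h.p.\ $H^{d-1}(X(n,p);\Q)=0$. The constant $\frac{d+1}2$ cannot be lowered.
\end{result}

Our first theorem has no asymptotic hypothesis. Let $\NN(t)$ be the number of eigenvalues of $\Delta$ in $[0,t]$, counted with multiplicity.

\begin{theorem}\label{thm:count}
Let $n>d\ge1$, $\mathbf p\in(0,1]^d$ and $\tD=D/(1+q)$. For all $t\ge0$ and $y,z\in(0,1)$,
\begin{equation}\label{eq:count}
\E\,\NN(t)\le F\,y^{-t}z^{-d}\exp\Big(-\tD\,\frac{(1-y)(1-z)}{1-yz}\Big).
\end{equation}
In particular, if $\tD>d$, then
\begin{equation}\label{eq:betti}
\E\,\beta_{d-1}(Y)\le F\,\big(e\tD/d\big)^de^{-\tD}.
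\end{equation}
\end{theorem}

For comparison, the expected number of $(d-1)$-cells of degree zero is $F(1-q)^{n-d}$. This matches \eqref{eq:betti} up to a factor $e^{o(D)}$ whenever
\begin{equation}\label{eq:A}
D/d\to\infty\qquad\text{and}\qquad D/n\to0 .
\end{equation}
Condition \eqref{eq:A} is compatible with any growth $d=o(n)$, and it suffices to determine the spectral gap. The function $\Lambda(\alpha)=1-\alpha+\alpha\log\alpha$ decreases from $1$ to $0$ on $[0,1]$. Let $a(x)$ be its inverse for $x\in[0,1]$, and put $a(x)=0$ for $x>1$.

\begin{theorem}\label{thm:gap}
Let $d=d(n)$ and $\mathbf p=\mathbf p(n)$ satisfy \eqref{eq:A}. Let $\lambda_{\min}$ be the smallest eigenvalue of $\Delta$, and $\deg_{\min}$ the smallest degree of a $(d-1)$-cell. Then, in probability,
\[
\frac{\lambda_{\min}}D-a\Big(\frac LD\Big)\to0\qquad\text{and}\qquad\frac{\deg_{\min}}D-a\Big(\frac LD\Big)\to0 .
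\]
\end{theorem}

So a gap of order $D$ opens at $D=L$. The next theorem describes the homology on the two sides of this point.

\begin{theorem}\label{thm:threshold}
Fix $\varepsilon>0$, and let $d=d(n)\ge2$ and $\mathbf p=\mathbf p(n)$ satisfy \eqref{eq:A}.
\begin{enumerate}[(i)]
\item If $D\ge(1+\varepsilon)L$, then w.h.p.\ $\RSC$ is Cohen--Macaulay of dimension $d$ over $\Q$. In particular, $\widetilde H_i(Y;\Q)=0$ for all $i<d$.
\item If $D\le(1-\varepsilon)L$, $d=n^{o(1)}$ and $\limsup r<1$, then w.h.p.\ $\beta_{d-1}(Y)=Fe^{-(1+o(1))D}$. In particular, $\widetilde H_{d-1}(Y;\Q)\ne0$.
\end{enumerate}
\end{theorem}

For fixed $d$ the homological threshold is that of \cite{MW,Kahle14,Fowler}. The new point is that $d$ may grow. We record two applications in which it must. The second concerns the edge ideal $I(G)=(x_ux_v:uv\in G)$, which was studied for random graphs in \cite{DN} when the Krull dimension is bounded.

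\begin{corollary}\label{cor:clique}
\begin{enumerate}[(i)]
\item Fix $p\in(0,1)$ and $\varepsilon>0$. Let $h$ be the least $i$ with $\widetilde H_i(X(n,p);\Q)\ne0$. Then w.h.p.
\[
\lfloor h_n-\varepsilon\rfloor\le h\le\lfloor h_n+\varepsilon\rfloor,\qquad\text{where }h_n=\log_{1/p}\frac{2n\log(1/p)}{\log^2n}.
\]
\item Suppose $n(1-p)\to\infty$ and $\liminf p>0$, and let $G=\mathcal G(n,1-p)$. Then w.h.p.
\[
\operatorname{depth}\Q[x_1,\ldots,x_n]/I(G)=(1+o(1))\log_{1/p}\big(n(1-p)\big).
\]
\end{enumerate}
\end{corollary}

We turn to the adjacency matrix, for which the following is known.

\begin{result}[Theorem 4, \cite{AKS}]\label{res:aks}
Fix $d\ge2$. Suppose $\liminf p_i>0$ for $i<d$, $p_d\to0$ and $np_d\to\infty$. Then the empirical spectral measure of $A^+/\sqrt{dD(1-p_d)}$ converges weakly, in probability, to the semicircle law on $[-2,2]$.
\end{result}

For $d\ge2$ define the centered matrix $M$ and the radius $R\ge0$ by
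\begin{equation}\label{eq:M}
M=r(\delta\partial-d)-A^+,\qquad R^2=dD\big[(1-r)+(d-1)\,r\,(1-r_{d-1})\big].
\end{equation}
Let $\nu$ be the dimension of the space of $(d-1)$-cycles. We call the $\nu$ smallest eigenvalues of $A^+$ \emph{non-trivial}.

\begin{theorem}\label{thm:confine}
For all $n>d\ge2$, $\mathbf p\in(0,1]^d$ and integers $m\ge1$,
\begin{equation}\label{eq:trace}
\E\operatorname{Tr}M^{2m}\le F\,(2R+d+m)^{2m}.
\end{equation}
If $D(1-r)\gg d\log^2n$, then w.h.p.\ the non-trivial eigenvalues of $A^+$ have absolute value at most $(2+o(1))R$, and all the others equal $(1+o(1))D$.
\end{theorem}

If $dr\to0$, then $R^2\sim dD$. For clique complexes with $d$ fixed, $p\to0$ and $np^d\gg\log^2n$, the bound is therefore $(2+o(1))\sqrt{dnp^d}$. Summing over links, as in Garland's method, gives a bound larger by a factor $\sqrt d$. In the setting of Result \ref{res:aks} our bound is attained.

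\begin{corollary}\label{cor:edge}
Assume the hypotheses of Result \ref{res:aks} and $np_d\gg\log^2n$. Then the smallest and largest non-trivial eigenvalues of $A^+/\sqrt{dD(1-p_d)}$ converge in probability to $-2$ and $2$.
\end{corollary}

\begin{remark}
For the Linial--Meshulam complex with $d$ fixed, confinement was proved in \cite{KR} for $np(1-p)\gg\log^4n$, and in \cite{LR} for $np(1-p)\gg\log n$, which is weaker than our hypothesis. We do not claim that $2R$ is the exact edge for every $\mathbf p$. We do not know whether the two extra hypotheses in Theorem \ref{thm:threshold}(ii) are necessary, and our method says nothing about torsion.
\end{remark}

\subsection{Technical difficulties and proof strategy}
The two standard tools meet the following obstacles.
\begin{enumerate}[(i)]
\item The link of a $(d-2)$-cell is a random graph of density $r$ and mean degree about $D$. Its random walk typically has second eigenvalue about $2\sqrt{(1-r)/D}$, so Garland's criterion calls for $D$ of at least about $4(1-r)d^2$. The threshold $L$ is only of order $d\log(n/d)$. For $X(n,1/2)$ these two quantities are $2d^2$ and about $0.35\,d^2$.
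\item The trace method needs closed walks of length at least $L$. Their cells overlap in many lower-dimensional faces, and their contributions have both signs.
\end{enumerate}

\noindent\textbf{Proof Strategy.}
We condition on one cell $\sigma$ and regard a random chain as a single vector in a Hilbert space. A vertex is called active if it lies in $\sigma$, or lies in the cell carrying the chain, or if the coefficient depends on variables containing it. The boundary operator splits as $\partial=c+b$, where $c$ preserves the set of active vertices and $b$ removes one of them. If $N$ counts the active vertices, then
\[
cc^*+c^*c\le N\qquad\text{and}\qquad bb^*+b^*b\ge q(n-N).
\]
Neither inequality involves the dimension. For a harmonic chain the effects of $b$ and $c$ must cancel, which requires about $D$ active vertices. The chain $e_\sigma$ has only $d$. An exponential weight in $N$ turns this discrepancy into \eqref{eq:count}.

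Several ingredients have a history. The grading by vertices is a Hoeffding-type decomposition, developed for random graphs by Janson \cite{Janson}. Splitting an operator into raising, neutral and lowering parts is standard in quantum probability \cite{HO}, and spaces of vector-valued polynomials are used in a similar spirit for matrices with independent entries in \cite{two}. The fermionic form of $\partial$ is familiar from supersymmetric lattice models \cite{FSB}, and the exponential weight goes back to Combes and Thomas \cite{CT}. In Section \ref{sec:cells} we combine a weak second moment bound with concentration, as Frieze did in \cite{Frieze}.

\medskip
\noindent\textbf{Outline of the paper.}
Section \ref{sec:rooted} constructs the Hilbert space and proves the two inequalities. Section \ref{sec:count} proves Theorem \ref{thm:count}. Section \ref{sec:threshold} deduces Theorems \ref{thm:gap} and \ref{thm:threshold}, using two counting lemmas that are proved in Section \ref{sec:cells}. Section \ref{sec:confine} proves Theorem \ref{thm:confine}.

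\subsection{Notations and conventions}
\begin{enumerate}[(i)]
\item W.h.p.\ means with probability tending to $1$, and $f\ll g$ means $f/g\to0$.
\item Logarithms without a base are natural.
\item For a set $\eta$ and vertices $u,v\notin\eta$, we write $\eta u=\eta\cup\{u\}$ and $\eta uv=\eta\cup\{u,v\}$.
\item $I_\tau$ is the indicator of the event $\tau\in Y$.
\item Inequalities between symmetric operators are inequalities of quadratic forms.
\end{enumerate}

\section{Rooted chains and Preliminary lemmas}\label{sec:rooted}

In this section and the next we also allow independent variables $\chi_{\{u\}}$ of mean $p_0\in(0,1]$ on the vertices. Each $q_j$, including $q_0$, then acquires a factor $p_0$, and $F_j$ and $r_j$ are defined from the $q_j$ as before. We prove Theorem \ref{thm:count} in this generality in order to apply it to links.

Fix a set $\sigma$ of $d$ vertices and condition on $\sigma\in Y$. This sets $\chi_\rho=1$ for $\rho\subseteq\sigma$ and leaves the other variables unchanged. Write $\E_\sigma$ for the conditional expectation.

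\begin{definition}
A rooted chain is a sum $\psi=\sum_\tau\psi_\tau e_\tau$, where each $\psi_\tau$ is a real function of the variables $\chi$ and $\psi_\tau=I_\tau\psi_\tau$. Rooted chains form a finite-dimensional Hilbert space $\HH$, with $\|\psi\|^2=\sum_\tau\E_\sigma\psi_\tau^2$. We write $\HH_j$ for the part with $|\tau|=j$, and $\Omega=e_\sigma\in\HH_d$.
\end{definition}

The operators $\partial,\delta,\Delta$ and $M$ act on rooted chains separately for each realization of $Y$. By symmetry among the $d$-sets, for $T\in\{\Delta,M\}$ and any function $f$,
\begin{equation}\label{eq:root}
\E\operatorname{Tr}f(T)=F\,\<\Omega,f(T)\Omega\>.
\end{equation}

The operator $\iota_u$ preserves the subspace $\HH$ of $L^2\otimes\bigwedge\R^n$. Call its restriction $\gamma_u$. Then $\partial=\sum_u\gamma_u$, and $\gamma_u^*(\psi_\tau e_\tau)=I_{\tau u}\psi_\tau\,e_u\wedge e_\tau$ for $u\notin\tau$. For $u\notin\sigma$, let $E_u$ average over all $\chi_\rho$ with $u\in\rho$, and define
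\[
Q_u\psi=\sum_{\tau\not\ni u}(E_u\psi_\tau)\,e_\tau .
\]
For $u\in\sigma$ put $Q_u=0$. Multiplication by $I_\tau$ commutes with $E_u$ when $u\notin\tau$, so the $Q_u$ are commuting orthogonal projections of $\HH$. Directly from the definitions, $\gamma_uQ_u=0$, and $\gamma_u$ commutes with $Q_v$ for $v\ne u$. By taking adjoints, so does $\gamma_u^*$.

\begin{definition}
Set $N_u=1-Q_u$, $b_u=Q_u\gamma_u$ and $c_u=N_u\gamma_u$. Let $N$, $b$ and $c$ be their respective sums over $u\in[n]$.
\end{definition}

We have $\partial=c+b$ and $N\Omega=d\,\Omega$. Since $\gamma_u=\gamma_uN_u$, the operator $c_u$ commutes with every $N_v$. The operator $b_u$ maps the range of $N_u$ into that of $Q_u$, vanishes on the range of $Q_u$, and commutes with the other $N_v$. Hence
\begin{equation}\label{eq:grading}
cN=Nc,\qquad bN=(N+1)b .
\end{equation}

\begin{lemma}\label{lem:c}
We have $cc^*+c^*c\le N$, and $c_uc_u^*+c_u^*c_u\le N_u$ for each $u$.
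\end{lemma}

\begin{proof}
For $S\subseteq[n]$, let $\HH^S$ be the joint eigenspace on which $N_u=\mathbf 1(u\in S)$ for all $u$. These spaces decompose $\HH$ orthogonally, and $c_u$ and $c_u^*$ preserve them. On $\HH^S$, the operator $c_u$ is zero if $u\notin S$. If $u\in S$, it is $\iota_u$ followed by the orthogonal projection of $L^2\otimes\bigwedge\R^n$ onto $\HH^S$. So $c$ and $c^*$ are the compressions to $\HH^S$ of $\iota_S=\sum_{u\in S}\iota_u$ and $\iota_S^*$. By \eqref{eq:car}, for $\psi\in\HH^S$,
\[
\|c\psi\|^2+\|c^*\psi\|^2\le\|\iota_S\psi\|^2+\|\iota_S^*\psi\|^2=|S|\,\|\psi\|^2 .
\]
The second inequality follows in the same way from a single $\iota_u$.
\end{proof}

For distinct $u,v\notin\eta$, let
\[
J^\eta_{uv}=\prod_{\{u,v\}\subseteq\rho\subseteq\eta uv}\chi_\rho .
\]
Then $I_{\eta uv}=I_{\eta u}I_{\eta v}J^\eta_{uv}$. If $u$ and $v$ are not both in $\sigma$, then $J^\eta_{uv}$ is a Bernoulli variable of mean $r_{|\eta|+1}$. For $u\ne v$ define, on $\HH_d$,
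\[
M_{uv}=\gamma_u\gamma_v^*+r\,\gamma_v^*\gamma_u .
\]
Write $\psi(u,\eta)$ for the coefficient of $e_u\wedge e_\eta$ in $\psi$. Applying the two products to $e_u\wedge e_\eta$ gives
\begin{equation}\label{eq:Muv}
M_{uv}\psi=-\sum_\eta\psi(u,\eta)\,I_{\eta v}\,(J^\eta_{uv}-r)\,e_v\wedge e_\eta ,
\end{equation}
where $\eta$ runs over the sets of $d-1$ vertices that avoid $u$ and $v$.

\begin{lemma}\label{lem:b}
On $\HH_d$ we have $Q_uM_{uv}Q_v=0$ for $u\ne v$, and
\[
bb^*+b^*b\ge q(n-N).
\]
\end{lemma}

\begin{proof}
For the first claim we may assume $u,v\notin\sigma$. By \eqref{eq:Muv}, the coefficients of $Q_uM_{uv}Q_v\psi$ are
\[
-E_u\big[(E_v\psi(u,\eta))\,I_{\eta v}\,(J^\eta_{uv}-r)\big].
\]
The first two factors involve no $\chi_\rho$ with $\{u,v\}\subseteq\rho$. The third involves only such variables and has mean zero. Since $E_u$ averages over all of them, the coefficients vanish.

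Moving the projections through $\gamma_u$ and $\gamma_v^*$, we can rewrite this identity as
\[
b_ub_v^*+r\,b_v^*b_u=0\qquad(u\ne v).
\]
Also $b_ub_u^*=qQ_u$ on $\HH_d$, because $E_uI_{\tau u}=qI_\tau$ when $|\tau|=d$ and $u\notin\sigma\cup\tau$. As $r\le1$,
\[
bb^*+b^*b\ \ge\ bb^*+r\,b^*b\ =\ \sum_u\big(qQ_u+r\,b_u^*b_u\big)\ \ge\ q(n-N).\qedhere
\]
\end{proof}

\section{Small eigenvalues of the Hodge Laplacian}\label{sec:count}

Fix $t\ge0$, and let $\Pi$ be the spectral projection of $\Delta$ on $\HH_d$ for the interval $[0,t]$. By \eqref{eq:root}, $\E\NN(t)=F\|\Pi\Omega\|^2$, so we may assume $\Pi\Omega\ne0$. For $w>0$ define
\[
\Phi(w)=\max\big\{\<h,w^Nh\>:\ h=\Pi h,\ \|h\|=1\big\}.
\]
Then $\Phi(1)=1$. Take $h=\Pi\Omega/\|\Pi\Omega\|$. Since $N\Omega=d\,\Omega$,
\begin{equation}\label{eq:Philower}
\Phi(w)\ge w^d\<h,\Omega\>^2=w^d\|\Pi\Omega\|^2 .
\end{equation}
As a function of $\log w$, the function $\log\Phi$ is a maximum of logarithmic moment generating functions. It is therefore convex, and so locally absolutely continuous. We bound its derivative from below.

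\begin{lemma}\label{lem:weight}
Let $w=\theta^2$, with $0<\theta<1$, be a point where $\Phi$ is differentiable, and put $\bar N=w\Phi'(w)/\Phi(w)$. There are $B,C\ge0$ such that
\[
C^2\le\bar N,\qquad B^2\ge q(n-\bar N),\qquad(B-\theta C)(B-C/\theta)\le t .
\]
\end{lemma}

\begin{proof}
Let $h$ be a maximizer at $w$, and put $\psi=\theta^Nh/\sqrt{\Phi(w)}$, a unit vector. The function $x\mapsto\<h,x^Nh\>$ lies below $\Phi$ and touches it at $w$. The two derivatives at $w$ therefore agree, which gives $\bar N=\<\psi,N\psi\>$. Set
\[
B^2=\|b\psi\|^2+\|b^*\psi\|^2,\qquad C^2=\|c\psi\|^2+\|c^*\psi\|^2 .
\]
The first two assertions follow from Lemmas \ref{lem:c} and \ref{lem:b}.

The maximizer satisfies $\Pi w^Nh=\Phi(w)h$, and $\Delta h$ lies in the range of $\Pi$. Thus $\<w^Nh,\Delta h\>=\Phi(w)\<h,\Delta h\>\le t\,\Phi(w)$. Equivalently,
\[
\<\theta^N\psi,\Delta\,\theta^{-N}\psi\>\le t .
\]
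By \eqref{eq:grading}, $\partial\,\theta^{\pm N}=\theta^{\pm N}(c+\theta^{\pm1}b)$ and $\delta\,\theta^{\pm N}=\theta^{\pm N}(c^*+\theta^{\mp1}b^*)$. Hence the left side equals
\begin{align*}
&\<(c+\theta b)\psi,(c+\theta^{-1}b)\psi\>+\<(c^*+\theta^{-1}b^*)\psi,(c^*+\theta b^*)\psi\>\\
&\qquad=B^2+C^2+(\theta+\theta^{-1})\big(\<c\psi,b\psi\>+\<c^*\psi,b^*\psi\>\big).
\end{align*}
By the Cauchy--Schwarz inequality this is at least $B^2+C^2-(\theta+\theta^{-1})BC$, which factors as $(B-\theta C)(B-C/\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
If $t\ge\tD$, the right side of \eqref{eq:count} is at least $F$, because $y^{-t}\ge e^{\tD(1-y)}$. The case $t=0$ follows by letting $t\downarrow0$. So assume $0<t<\tD$, and for $w\in(0,1)$ put
\[
G(w)=\min_{0<y\le1}\Big[-t\log y-\tD\,\frac{(1-y)(1-w)}{1-yw}\Big].
\]
The minimizer $y=y(w)\in(0,1)$ is the unique solution of
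\[
t=\tD\,\frac{y(1-w)^2}{(1-yw)^2},
\]
since the right side increases from $0$ to $\tD$. Differentiating $G$ gives
\[
wG'(w)=\xi^2,\qquad\text{where }\xi=\theta\sqrt{\tD}\,\frac{1-y}{1-yw}\ \text{ and }\ \theta=\sqrt w .
\]
Observe that $\xi/\theta<\sqrt{\tD}$, and that
\begin{equation}\label{eq:xi}
\big(\sqrt{\tD}-\theta\xi\big)\big(\sqrt{\tD}-\xi/\theta\big)=\tD\cdot\frac{1-w}{1-yw}\cdot\frac{y(1-w)}{1-yw}=t .
\end{equation}

We claim that $\bar N\ge\xi^2$ in Lemma \ref{lem:weight}. Otherwise $C<\xi$ and $\bar N<\tD$, so that $B^2\ge q(n-\tD)=\tD$. Each factor of $(B-\theta C)(B-C/\theta)$ then exceeds the corresponding positive factor in \eqref{eq:xi}, which contradicts the lemma.

Thus $(\log\Phi)'\ge G'$ almost everywhere on $(0,1)$. Both functions tend to $0$ as $w\uparrow1$, since $-\tD(1-w)\le G(w)\le0$. Integrating from $z$ to $1$ gives $\log\Phi(z)\le G(z)$. By \eqref{eq:Philower}, $\E\NN(t)\le Fz^{-d}e^{G(z)}$, which proves \eqref{eq:count}.

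Taking $t=0$ and $y\downarrow0$ gives
\begin{equation}\label{eq:bettiz}
\E\beta_{d-1}\le Fz^{-d}e^{-(1-z)\tD},
\end{equation}
and the choice $z=d/\tD$ gives \eqref{eq:betti}.
\end{proof}

\section{The spectral gap and the vanishing threshold}\label{sec:threshold}

From now on $p_0=1$. The sequence $r_j$ is non-increasing, so
\begin{equation}\label{eq:concave}
q_j\ge q^{j/d}\qquad(0\le j\le d).
\end{equation}
Assume \eqref{eq:A} and let $n$ be large. Then $q\ge d/n$ and $n/d\to\infty$. By \eqref{eq:concave} and the bounds $(n/d)^d\le\binom nd\le(en/d)^d$,
\begin{equation}\label{eq:L}
\tfrac d2\log(n/d)\le L\le d\log(en/d).
\end{equation}
In particular $L\gg d$. Moreover $F_0\le F_1\le\cdots\le F_d$, since $F_{j+1}/F_j=(n-j)q_j/(j+1)\ge1$.

We need two lemmas on cells of small degree, both proved in Section \ref{sec:cells}.

\begin{lemma}\label{lem:mindeg}
Assume \eqref{eq:A} and $L/D\to x\in[0,\infty]$, with $a(\infty)=0$. For every $\varepsilon>0$, w.h.p.\ $Y$ has a $(d-1)$-cell of degree at most $(a(x)+\varepsilon)D$.
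\end{lemma}

\begin{lemma}\label{lem:maximal}
Assume \eqref{eq:A}, $d=n^{o(1)}$ and $D\le(1-\varepsilon)L$. Then w.h.p.\ the number $W$ of $(d-1)$-cells of degree zero is $(1+o(1))Fe^{-D}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
The function $a$ is continuous on $[0,\infty]$, so we may pass to a subsequence along which $L/D\to x$. We have $\lambda_{\min}\le d+\deg_{\min}$ and $d=o(D)$. By Lemma \ref{lem:mindeg}, it remains to show that w.h.p.\ $\lambda_{\min}>\alpha D$ for each fixed $0<\alpha<a(x)$. For such $\alpha$ we have $\Lambda(\alpha)>x$. Apply Theorem \ref{thm:count} with $t=\alpha D$, $y=\alpha$ and $z=d/D$. Since $d\log(D/d)=o(D)$,
\[
\log\E\NN(\alpha D)\le L-\alpha D\log\alpha-(1-\alpha)D+o(D)=-\big(\Lambda(\alpha)-x+o(1)\big)D,
\]
which tends to $-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(i) Let $|\rho|=s\le j\le d$, and condition on $\rho\in Y$. For non-empty $\eta\subseteq[n]\setminus\rho$ with $|\eta|\le j-s+1$, the variables $\prod_{\rho'\subseteq\rho}\chi_{\eta\cup\rho'}$ are independent, with means depending only on $|\eta|$. So for $s<j$, the $(j-s)$-skeleton of $\lk\rho$ is a complex of the kind treated in Section \ref{sec:rooted}, on $n-s$ vertices and with $q_j$ in place of $q$. Apply \eqref{eq:bettiz} and sum over $\rho$:
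\[
\E\sum_{\rho\in Y,\ |\rho|=s}\beta_{j-s-1}(\lk\rho)\le\binom jsF_j\,z^{-(j-s)}\exp\Big(-(1-z)\frac{(n-s)q_j}{1+q_j}\Big).
\]
This also holds for $s=j$, where the left side equals $F_j(1-q_j)^{n-j}$. Take $z=d/D$, and use $q_j\ge q$ and $F_j\le F$. The sum over all $0\le s\le j\le d$ is at most
\[
(d+1)\,F\,(2D/d)^de^{-(1-o(1))D}=e^{L-(1-o(1))D}\to0 .
\]
So w.h.p.\ all these Betti numbers vanish.

(ii) The upper bound follows from \eqref{eq:betti} and Markov's inequality. For the lower bound we use the decomposition
\[
C_{d-1}(Y)=\im\partial\oplus\ker\Delta\oplus\im\delta,
\]
which is orthogonal and invariant under $\Delta$. The eigenvalues of $\Delta$ on $\im\delta$ are the non-zero eigenvalues of $\partial\delta$ on $C_{d-2}(Y)$. They occur, with multiplicity, among the eigenvalues of the Hodge Laplacian on $C_{d-2}(Y)$. Let $\NN'$ be the counting function of that Laplacian.

Let $\tau$ have degree zero. Then $\delta e_\tau=0$, so $e_\tau\perp\im\partial$ and $\<e_\tau,\Delta e_\tau\>=d$. Hence at least half of the squared norm of $e_\tau$ lies in the span of $\ker\Delta$ and the eigenvectors in $\im\delta$ with eigenvalue at most $2d$. The vectors $e_\tau$ are orthonormal, so summing over $\tau$ gives
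\begin{equation}\label{eq:lowerbetti}
W/2\le\beta_{d-1}+\NN'(2d).
\end{equation}
Fix $\bar r<1$ with $r\le\bar r$ for large $n$. Then $q_{d-1}\ge q/\bar r$, and so $nq_{d-1}/(1+q_{d-1})\ge(1-o(1))D/\bar r$. Theorem \ref{thm:count}, applied to the $(d-1)$-skeleton with $y=z=d/D$, gives
\[
\E\NN'(2d)\le F\,(D/d)^{3d}e^{-(1-o(1))D/\bar r}=o(Fe^{-D}).
\]
By Lemma \ref{lem:maximal} and \eqref{eq:lowerbetti}, w.h.p.\ $\beta_{d-1}\ge Fe^{-D}/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clique}]
For clique complexes, $q=p^d$ and $r=p$.

(i) If $d=h_n+O(1)$, then $L\sim\log^2n/(2\log(1/p))$ and $D/L\sim p^{\,d-h_n}$, and \eqref{eq:A} holds. Apply Theorem \ref{thm:threshold}(i) with $d=\lfloor h_n-\varepsilon\rfloor$, and Theorem \ref{thm:threshold}(ii) with $d=\lfloor h_n+\varepsilon\rfloor+1$.

(ii) The ring is the Stanley--Reisner ring of the independence complex of $G$, which is distributed as $X(n,p)$. By Hochster's formula \cite[Theorem 5.3.8]{BH}, its depth is the minimum of $|\rho|+i+1$ over cells $\rho$ and $i\ge-1$ with $\widetilde H_i(\lk\rho;\Q)\ne0$.

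Put $\omega=n(1-p)$ and $\ell=\log_{1/p}\omega$, so that $\ell\asymp(\log\omega)/(1-p)$. For $d=\lfloor(1-\varepsilon)\ell\rfloor$ we have $q\to0$ and $D\asymp\omega^\varepsilon/(1-p)$, while $L\le d\log(en/d)=O(\log^2\omega/(1-p))$. Theorem \ref{thm:threshold}(i) shows that w.h.p.\ the depth exceeds $d$.

Conversely, taking $i=-1$ shows that the depth is at most the size of any maximal clique. Grow a clique greedily for $\lceil\ell\rceil$ steps, stopping earlier if it becomes maximal. The expected number of remaining common neighbours is at most $np^\ell=1/(1-p)=o(\ell)$. So w.h.p.\ some maximal clique has at most $(1+o(1))\ell$ vertices.
\end{proof}

\section{Eigenvalue confinement for the adjacency matrix}\label{sec:confine}

On $\HH_d$ we have $\sum_u\gamma_u\gamma_u^*=\Deg$ and $\sum_u\gamma_u^*\gamma_u=d$. The matrix in \eqref{eq:M} is therefore $M=\sum_{u\ne v}M_{uv}$. Since $M_{uv}^*=M_{vu}$ and $Q_uM_{uv}Q_v=0$,
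\[
M=M_++M_0+M_+^*,\qquad M_+=\sum_{u\ne v}M_{uv}Q_v,\qquad M_0=\sum_{u\ne v}N_uM_{uv}N_v .
\]
Each summand of $M_+$ equals $N_uM_{uv}Q_v=c_ub_v^*+r\,b_v^*c_u$, so $M_+$ raises $N$ by one. The operator $M_0$ commutes with $N$, and
\[
M_0=(cc^*+r\,c^*c)-\sum_u(c_uc_u^*+r\,c_u^*c_u).
\]
By Lemma \ref{lem:c}, both terms lie between $0$ and $N$. Hence
\begin{equation}\label{eq:M0}
-N\le M_0\le N .
\end{equation}

\begin{lemma}\label{lem:raise}
$\|M_+\|\le R$.
\end{lemma}

\begin{proof}
Write $M_+=\sum_{v\notin\sigma}T_v$, where $T_v=\sum_{u\ne v}M_{uv}Q_v$. Let $\psi\in\HH_d$ be a unit vector, and put $r'=r_{d-1}$ and $s=r/r'$.

By \eqref{eq:Muv}, the coefficient of $e_v\wedge e_\eta$ in $T_v\psi$ is
\[
-I_{\eta v}\sum_{u\notin\eta v}(E_v\psi(u,\eta))\,(J^\eta_{uv}-r).
\]
Given the variables not containing $v$, the indicator $I_{\eta v}$ and the $J^\eta_{uv}$ for different $u$ are independent. Each $d$-set equals $\eta u$ in $d$ ways, and $v$ then has at most $n-d$ values. Since $q_{d-1}r=q$,
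\begin{equation}\label{eq:diag}
\sum_v\|T_v\psi\|^2\le d(n-d)\,q(1-r).
\end{equation}

Now let $v\ne w$ lie outside $\sigma$. The cells common to $T_v\psi$ and $T_w\psi$ have the form $\zeta vw$ with $|\zeta|=d-2$. Write $\psi(u,w,\zeta)$ for the coefficient of $e_u\wedge e_w\wedge e_\zeta$. As $e_v\wedge e_w=-e_w\wedge e_v$,
\begin{multline}\label{eq:cross}
\<T_v\psi,T_w\psi\>=-\sum_\zeta\sum_{u,u'\notin\zeta vw}\E_\sigma\Big[E_v\psi(u,w,\zeta)\cdot E_w\psi(u',v,\zeta)\\
\cdot I_{\zeta vw}\,(J^{\zeta w}_{uv}-r)(J^{\zeta v}_{u'w}-r)\Big].
\end{multline}
The first two factors vanish unless $\zeta uw$ and $\zeta u'v$ are cells, so $I_{\zeta vw}$ may be replaced by $J^\zeta_{vw}$. Also $J^{\zeta w}_{uv}=J^\zeta_{uv}K_u$ and $J^{\zeta v}_{u'w}=J^\zeta_{u'w}K_{u'}$, where $K_u$ is the product of the $\chi_\rho$ with $\{u,v,w\}\subseteq\rho\subseteq\zeta uvw$. The variables containing both $v$ and $w$ enter only through $J^\zeta_{vw}$, $K_u$ and $K_{u'}$, whose means are $r'$, $s$ and $s$. We average over these first. We then use the identity
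\begin{equation}\label{eq:swap}
\E_\sigma[E_vf\cdot E_wg]=\E_\sigma[E_wf\cdot E_vg],
\end{equation}
which holds because $E_v$ and $E_w$ are commuting orthogonal projections.

\emph{Terms with $u\ne u'$.} Put $S_w^{\zeta,u,u'}=E_w[\psi(u,w,\zeta)(J^\zeta_{u'w}-r')]$. After averaging, the second line of \eqref{eq:cross} becomes $r's^2(J^\zeta_{uv}-r')(J^\zeta_{u'w}-r')$. The factor $J^\zeta_{u'w}-r'$ can be moved inside $E_v$, and $J^\zeta_{uv}-r'$ inside $E_w$. By \eqref{eq:swap}, the expectation in \eqref{eq:cross} equals
\[
r's^2\,\E_\sigma\big[S_w^{\zeta,u,u'}S_v^{\zeta,u',u}\big].
\]
Fix $\zeta,u,w$ and the variables not containing $w$. The functions $I_{\zeta uw}(J^\zeta_{u'w}-r')$, for $u'\notin\zeta uw$, are orthogonal and have squared norm at most $q_{d-1}r'(1-r')$. Bessel's inequality gives
\[
\sum_{u'}\E_\sigma\big(S_w^{\zeta,u,u'}\big)^2\le q_{d-1}r'(1-r')\,\E_\sigma\psi(u,w,\zeta)^2 .
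\]
Each $d$-set arises from $d(d-1)$ triples $(u,w,\zeta)$. Using $|xy|\le(x^2+y^2)/2$, we see that these terms contribute to $\sum_{v\ne w}\<T_v\psi,T_w\psi\>$ at most
\begin{equation}\label{eq:off1}
r's^2\cdot n\cdot d(d-1)\,q_{d-1}r'(1-r')=d(d-1)\,Dr(1-r').
\end{equation}

\emph{Terms with $u=u'$.} Here $J^\zeta_{uv}=J^\zeta_{uw}=1$ whenever the first two factors are non-zero. So the second line of \eqref{eq:cross} averages to
\[
g=r'\,\E(K_u-r)^2=r-2r^2+r'r^2\in[0,\,r(1-r)].
\]
The coefficient of $e_u\wedge e_\zeta$ in $b_w\psi$ is $-E_w\psi(u,w,\zeta)$, and each $(d-1)$-set equals $\zeta u$ in $d-1$ ways. By \eqref{eq:swap}, these terms contribute
\[
-(d-1)g\sum_{v\ne w}\<b_w\psi,b_v\psi\>=(d-1)g\Big(\sum_v\|b_v\psi\|^2-\|b\psi\|^2\Big).
\]
By the Cauchy--Schwarz inequality, $\|b_v\psi\|^2\le q_{d-1}\|\gamma_v\psi\|^2$, and $\sum_v\|\gamma_v\psi\|^2=d$. So this contribution is at most $d(d-1)q(1-r)$. Adding \eqref{eq:diag} and \eqref{eq:off1} gives $\|M_+\psi\|^2\le R^2$.
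\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:confine}]
The vector $M^j\Omega$ lies in the spectral subspace $\{N\le d+j\}$. By Lemma \ref{lem:raise} and \eqref{eq:M0},
\[
\|M^{j+1}\Omega\|\le(2R+d+j)\,\|M^j\Omega\|.
\]
Together with \eqref{eq:root}, this proves \eqref{eq:trace}.

Suppose $D(1-r)\gg d\log^2n$. Then $R\gg d\log n$, so we can choose $m$ with $d\log n\ll m\ll R$. Since $F\le n^d$, Markov's inequality shows that w.h.p.\ the matrix $M$ on $C_{d-1}(Y)$ has norm at most $(2+o(1))R$. Now $A^+=r\,\delta\partial-M-rd$, and $\delta\partial$ is positive semidefinite with kernel of dimension $\nu$. By Weyl's inequality, the $\nu$ smallest eigenvalues of $A^+$ have absolute value at most $(2+o(1))R+d=(2+o(1))R$.

The subspace $\im\delta$ has codimension $\nu$, and on it the quadratic form of $A^+$ equals that of $\Deg$. Also $A^+\le\Deg$. By the min--max principle, the remaining eigenvalues lie between the smallest and largest degrees. The degree of a given cell has distribution $\operatorname{Bin}(n-d,q)$, and $n\ge D\gg d\log n$. Chernoff's inequality and a union bound show that w.h.p.\ all degrees equal $(1+o(1))D$.
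\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:edge}]
Here $r\le p_d\to0$ and $D\asymp np_d$. So Theorem \ref{thm:confine} applies, with $R^2\sim dD(1-p_d)$. By Result \ref{res:aks}, w.h.p.\ $A^+/R$ has eigenvalues in any fixed neighbourhoods of $-2$ and $2$. They are non-trivial because $D/R\to\infty$.
\end{proof}

\section{Counting $(d-1)$-cells of small degree}\label{sec:cells}

We use the Efron--Stein inequality and its exponential form.

\begin{result}[\cite{BLM}]\label{res:blm}
Let $Z$ be a bounded function of independent random elements $\xi=(\xi_i)$, and let $Z^{(i)}$ be its value after $\xi_i$ is resampled. If $\sum_i\E[(Z^{(i)}-Z)_+^2\mid\xi]\le V$ almost surely, then $\operatorname{Var}Z\le V$ and $\P(Z<\E Z-s)\le e^{-s^2/(4V)}$ for all $s>0$.
\end{result}

\begin{proof}[Proof of Lemma \ref{lem:mindeg}]
Fix a small $\kappa>0$. Split $[n]$ into a set $V_1$ of size $n_1=\lceil\kappa n\rceil$ and its complement $V_2$. Let $\deg_i\tau$ count the vertices of $V_i$ that extend $\tau$.

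\textbf{Step 1.} We show that w.h.p.\ $V_1$ contains a family $\mathcal F$ of at least $e^{(1-3\kappa)L}$ cells with $d$ vertices, each with $\deg_1\le2\kappa D$, such that any two share at most $(1-\kappa)d$ vertices.

Choose $x_1,\ldots,x_d\in V_1$ in turn, with $x_{j+1}$ uniform among the $Z_j$ vertices of $V_1$ that extend $\{x_1,\ldots,x_j\}$. Stop if there is no such vertex. Call the run successful if $Z_j\ge n_1q_j/4$ for all $j<d$ and $Z_d\le2\kappa D$.

Each step examines new variables, so given the past, $Z_j$ has distribution $\operatorname{Bin}(Z_{j-1}-1,r_j)$. Keep each chosen vertex as a dummy that is thinned at the same rates. This gives a coupling with $Z_j'-j\le Z_j\le Z_j'$ and $Z_j'\sim\operatorname{Bin}(n_1,q_j)$. Since $n_1q_j\ge\kappa D\gg d$, Chernoff's inequality and a union bound show that the run succeeds w.h.p. Thus w.h.p.\ the complex induced on $V_1$ is such that the conditional probability of success is at least $1/2$. Fix such a complex.

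Let $\tau$ be any $d$-set. When $Z_j\ge n_1q_j/4$, the vertex $x_{j+1}$ lies in $\tau$ with conditional probability at most $w_j=4d/(n_1q_j)$. We have $w_j\ge d/n$ and $\prod_{j<d}w_j\le(4e/\kappa)^d/F$. Sum over the possible sets of steps that land in $\tau$. By \eqref{eq:L}, the probability that the run succeeds and has more than $(1-\kappa)d$ vertices in $\tau$ is at most
\[
2^d\,(n/d)^{\kappa d}\,(4e/\kappa)^d/F\le\tfrac12e^{-(1-3\kappa)L}
\]
for large $n$. Let $\mathcal F$ be a maximal family of outcomes of successful runs with pairwise intersections of size at most $(1-\kappa)d$. Every successful outcome shares more than $(1-\kappa)d$ vertices with some member of $\mathcal F$. Hence $|\mathcal F|\ge e^{(1-3\kappa)L}$.

\textbf{Step 2.} Condition on the variables inside $V_1$, and put $D_2=|V_2|q$. The families $\xi_u=(\chi_{\rho u})_{\rho\subseteq V_1}$, for $u\in V_2$, are independent, and $\deg_2\tau\sim\operatorname{Bin}(|V_2|,q)$ for $\tau\in\mathcal F$. If $x=0$, then $a(x)=1$, and Chebyshev's inequality for one member of $\mathcal F$ proves the lemma.

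If $x>0$, choose $\alpha\in(a(x),1)$ with $\alpha<a(x)+\varepsilon/2$. Take $\kappa<\varepsilon/8$ so small that $\Lambda(\alpha)<(1-3\kappa)x$. By Stirling's formula,
\[
\pi:=\P(\deg_2\tau\le\alpha D_2)\ge e^{-\Lambda(\alpha)D_2-o(D)},
\]
and so $|\mathcal F|\pi\ge1$ for large $n$. If distinct $\tau,\tau'\in\mathcal F$ share $j$ vertices, a vertex of $V_2$ extends both with probability $q^2/q_j$. This is at most $q^{1+\kappa}$ by \eqref{eq:concave}. Hence
\begin{align*}
\P(\deg_2\tau\le\alpha D_2,\ \deg_2\tau'\le\alpha D_2)&\le\alpha^{-2\alpha D_2}\,\E\,\alpha^{\deg_2\tau+\deg_2\tau'}\\
&\le\alpha^{-2\alpha D_2}\big(1-2(1-\alpha)q+q^{1+\kappa}\big)^{|V_2|}\le\pi^2e^{o(D)} .
\end{align*}
Let $Z=\min_{\tau\in\mathcal F}\deg_2\tau$. The second moment method gives $\P(Z\le\alpha D_2)\ge e^{-o(D)}$.

Fix a cell attaining the minimum. Resampling $\xi_u$ raises $Z$ by at most one, and it can do so only if $u$ extends that cell afterwards, which has probability $q$. So Result \ref{res:blm} applies with $V=D_2$. Its tail bound forces $\E Z\le\alpha D_2+o(D)$, and its variance bound then gives $Z\le\alpha D_2+o(D)$ w.h.p. The minimizing cell has degree at most $(\alpha+2\kappa+o(1))D\le(a(x)+\varepsilon)D$.
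\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:maximal}]
By \eqref{eq:L}, $D=n^{o(1)}$ and $q=n^{-1+o(1)}$. Thus $\E W=F(1-q)^{n-d}\sim Fe^{-D}$.

Put $\pi_j=\prod_{i<j}q_i$. Two $d$-sets sharing $j$ vertices are both cells with probability $\pi_d^2/\pi_j$. Each vertex outside their union extends neither with probability $1-2q+q^2/q_j$, independently. Therefore
\[
\frac{\E W^2}{(\E W)^2}\le(1+o(1))\sum_{j=0}^d\frac{\binom dj\binom{n-d}{d-j}}{\binom nd\,\pi_j}\,e^{Dq/q_j}.
\]
Let $\kappa=\varepsilon/4$. For $j\le(1-\kappa)d$, inequality \eqref{eq:concave} gives $Dq/q_j\le Dq^\kappa\to0$ and $\pi_j\ge q^{j/2}$. These terms sum to at most
\[
(1+o(1))\sum_{j\ge0}\Big(\frac{d^2}{n\sqrt q}\Big)^j=1+o(1).
\]
For $j>(1-\kappa)d$, we use $\binom nd\pi_j\ge F$ and $\binom dj\binom{n-d}{d-j}\le(dn)^{\kappa d}\le e^{3\kappa L}$, the last step by \eqref{eq:L}. These terms sum to at most $d\,e^{3\kappa L-L+D}\le d\,e^{-\kappa L}\to0$. Chebyshev's inequality completes the proof.
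\end{proof}

\end{document}
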